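# On the Geometry of the Privacy-Robustness Trade-off in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed learning algorithm that is both differentially private and robust to adversarial workers pays for the combination. Allouah et al. (2023) showed that, for Euclidean gradients, this cost need not grow with the dimension. We study it for convex learning in an arbitrary norm. Suppose that $f$ out of $n$ workers are adversarial and that $\varepsilon$ is the privacy budget. With sufficiently (polynomially) many workers, the cost is the sampling fluctuation of $(f/n\varepsilon)^2$ records: it lies between the Rademacher complexity of the norm at that sample size and its martingale analogue. The bounds match, up to logarithms, for all sign-invariant norms and all Schatten-$p$ norms. In particular, the cost has a bound that is dimension-free up to logarithms in *every* norm. The lower bound allows arbitrary interaction. The algorithm privatizes nonlinear embeddings of the gradients, chosen adaptively through a spectral gap argument. Adaptivity is necessary: for $k\times k$ matrices in operator norm, every one-round aggregation scheme loses a factor $\widetilde\Omega(\sqrt k)$.

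## 1 Introduction

In distributed learning, $n$ workers holding $m$ records each train a $d$-dimensional model with the help of a server. Two requirements are commonly imposed.

**Privacy.** The server may be curious. Everything a worker sends should therefore satisfy $(\varepsilon,\delta)$-differential privacy (DP) with respect to its records.

**Robustness.** Up to $f$ workers may send arbitrary messages. The model should remain accurate on the data of the others.

**Combining the two.** Adversarial workers can hide in the noise that privacy requires. For smooth strongly convex Euclidean problems with heterogeneity $G$, Allouah et al. (2023) obtain the error
$$\widetilde O\Big(\frac{d}{\varepsilon^2nm^2}+\frac fn\cdot\frac1{\varepsilon^2m^2}+\frac fnG^2\Big).$$
The middle term couples the two requirements. A main point of their work is that it does not contain $d$. Their argument relies on isotropic noise and spectral aggregation, and transferring it to another norm costs up to a factor $\sqrt d$ in the gradient error. Such a factor is unavoidable for one-round $\ell_1$ estimation with one record per worker (Cheu et al., 2021).

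This leaves two questions. Is a dimension-free coupled term special to Euclidean space? And how large must this term be? The lower bound of Allouah et al. assumes $G\ge1$, where the middle term is dominated by the last one whenever $\varepsilon m\ge1$. They also leave open the case of losses that are not strongly convex.

### 1.1 Contributions

We consider convex losses whose gradients are bounded in an arbitrary norm $\|\cdot\|$. For an integer $t\ge0$, let
$$\mathsf R(t)=\sup\mathbb E\Big\|\sum_{j=1}^ts_jx_j\Big\|,\qquad \mathsf M(t)=\sup\mathbb E\Big\|\sum_{j=1}^tD_j\Big\|.$$
The first supremum is over vectors $x_j$ in the unit ball, with independent uniform signs $s_j$. The second is over martingale differences $D_j$ in the unit ball. Both functions are nondecreasing and subadditive, and $\sqrt{t/2}\le\mathsf R(t)\le\mathsf M(t)\le t$. Non-integer arguments are rounded down.

**Main results.** Write $\alpha=f/n$ and $t=(\alpha/\varepsilon)^2$. Suppose that $\alpha\le1/4$, $\log n\lesssim t\le m$, $n=\widetilde\Omega(d^3/\alpha^2)$, and $\delta$ is polynomially small. Up to logarithmic factors, the minimax excess loss $\varrho^*$ satisfies
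$$\frac{\mathsf R(t)}m\ \lesssim\ \varrho^*\ \lesssim\ \frac{\mathsf M(t)}m+G.\tag{1}$$
For $G=0$ this gives the following rates.

| Norm on gradients | $m\varrho^*$, up to logarithms |
|---|---|
| $\ell_p$ or Schatten-$p$, $2\le p\le\infty$ | $\alpha/\varepsilon$ |
| $\ell_p^k$, or Schatten-$p$ on $k\times k$ matrices, $1\le p\le2$ | $\min\{(\alpha/\varepsilon)^{2/p},\ k^{1/p-1/2}\,\alpha/\varepsilon\}$ |
| Any norm invariant under sign changes of coordinates | $\mathsf R(\alpha^2/\varepsilon^2)$ |

Since $\mathsf M(t)\le t$, every norm admits the error
$$\widetilde O\Big(\frac{f^2}{n^2}\cdot\frac1{\varepsilon^2m}+G\Big).\tag{2}$$
Both terms of (2) are necessary for $\ell_1$ in high dimension. There, the heterogeneity term does not shrink with $f/n$, unlike in the Euclidean case.

**Independent contributions.** We show that the usual way of aggregating gradients, with one noisy message per worker followed by a robust rule, cannot attain (1). For the operator norm on $k\times k$ matrices it loses a factor $\widetilde\Omega(\sqrt k)$, whatever the randomizers and the rule.

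### 1.2 Overview of Proof Techniques

**Lower bound.** All honest workers hold the same $t$ records, with random signs. Privacy keeps the likelihood of a worker's transcript within a factor of about $e^{\varepsilon\sqrt t}$ of its average over the signs. An $\alpha$ fraction of adversarial workers can make up this difference online. The server then sees an execution that is nearly independent of the signs.

**Upper bound.** The server keeps a set of candidate gradients. It looks for a low-sensitivity map into Euclidean space that spreads the candidates apart. Noisy evaluations of such a map eliminate a constant fraction of them. If there is no such map, duality yields a rapidly mixing random walk with short steps. Its displacement is controlled by martingales, which forces most candidates into a small ball.

### 1.3 Prior Work

Follow-up work on the trilemma gives efficient aggregation and intermediate trust models (Allouah et al., 2025), weaker assumptions (Islamov et al., 2026), and user-level privacy (Xiang et al., 2026). Malinovsky et al. (2026) study robustness in non-Euclidean geometries. Ng et al. (2026) show, in dimension one, that the two costs separate when contamination precedes privatization.

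The closest lower bounds are those of Cheu et al. (2021) and Acharya et al. (2021), for non-interactive protocols with $m=1$, and of Chhor and Sentenac (2023), for batches of individually privatized records. Our Proposition 3.2 adapts the hard instance of Cheu et al.

Mean estimation in general norms has been studied with statistical queries (Feldman et al., 2017). In that model, Schatten norms force a polynomial dependence on the dimension (Li et al., 2019). Our workers instead evaluate nonlinear functions of their whole local gradient.

The geometric idea comes from Naor (2017; 2021), who proved that a spectral gap limits how far a Markov chain can spread in any $d$-dimensional norm. Andoni et al. (2018) used this for nearest neighbor search. Our Lemma 4.1 is a variant of Naor's inequality, and we prove it in full. Candidate elimination follows Roth and Roughgarden (2010) and Feldman (2017). For $\ell_1$, the square in (2) parallels the reconstruction bound of Dinur and Nissim (2003).

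### 1.4 Paper Outline

Section 2 states the problem. Section 3 gives the lower bounds, Section 4 the algorithm, and Section 5 the matching rates. Section 6 lists what remains open. Full proofs are in Appendices A–D.

## 2 Problem Statement

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and let $\Theta$ be the unit ball of its dual. Worker $i$ holds a multiset $\mathcal D_i$ of $m$ records and has loss $\mathcal L_i(\theta)=\frac1m\sum_{x\in\mathcal D_i}\ell(\theta;x)$ on $\Theta$.

An algorithm has a bounded number of steps. In each step, the server sends a query to a worker of its choice, who replies. Messages are finite strings, and the parties have independent private randomness. Workers may be queried repeatedly and adaptively.

Throughout, $\alpha=f/n$ and $\varepsilon\in(0,1)$. The letter $C$ denotes absolute constants, which may change from line to line. Tildes hide factors polylogarithmic in $n,m,d$ and $1/\delta$.

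### 2.1 Robustness

The set $\mathcal H$ of $n-f$ honest workers is fixed before the execution. The other workers may know all the data and all messages sent so far. Let $\mathcal L_{\mathcal H}$ be the average honest loss.

**Definition 2.1.** An algorithm is *$(f,\varrho)$-robust* if its output $\hat\theta\in\Theta$ satisfies $\mathbb E[\mathcal L_{\mathcal H}(\hat\theta)-\min_\Theta\mathcal L_{\mathcal H}]\le\varrho$ for every $\mathcal H$, every adversarial behavior, and all datasets satisfying the assumptions below.

### 2.2 Differential Privacy

Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for every event $S$. Let $Z_i$ be the transcript between the server and worker $i$.

**Definition 2.2** (Allouah et al., 2023). An algorithm is *$(\varepsilon,\delta)$-DP* if, for all datasets and all $i$, replacing one record of $\mathcal D_i$ gives $(\varepsilon,\delta)$-close laws of $Z_i$.

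Privacy must hold whether or not the datasets are similar. Our lower bounds use it only for executions in which everyone follows the algorithm.

### 2.3 Assumptions

**Assumption 2.1.** Each $\ell(\cdot;x)$ is convex and differentiable, with $\|\nabla\ell(\theta;x)\|\le1$ on $\Theta$.

**Assumption 2.2.** For all $\theta\in\Theta$, $\ \frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2$.

The server knows $f$ and $G$. The minimax error $\varrho^*$ is the supremum, over losses $\ell$, of the infimum of the values $\varrho$ attained by $(\varepsilon,\delta)$-DP algorithms.

## 3 Lower Bound

In this section, records lie in the unit ball and $\ell(\theta;x)=\langle\theta,x\rangle$. We assume
$$1\le f<n/2,\qquad 0\le\delta\le\frac{10^{-4}\varepsilon^3}{nd},\tag{3}$$
and we set
$$a=\frac\alpha{64},\qquad t_-=\frac{a^2}{8\varepsilon^2\ln(128n)}.$$

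**Theorem 3.1.** *Assume (3). In any norm, every $(\varepsilon,\delta)$-DP and $(f,\varrho)$-robust algorithm has*
$$\varrho\ge\max\Big\{\frac{\mathsf R(\min\{m,t_-\})}{2m},\ \alpha\min\{1,G\}\Big\}.$$

The theorem follows from Cases I and II below. Case III gives a stronger bound when there is no interaction.

**Comparison with prior work.** The first term is present at $G=0$, where either requirement alone is cheap. Without privacy, a majority vote returns the exact mean. Without adversaries, the error of averaging noisy means decays like $n^{-1/2}$.

### 3.1 Case I: Identical Datasets

**Proposition 3.1.** *In the setting of Theorem 3.1, $\varrho\ge\mathsf R(\min\{m,t_-\})/(2m)$, even if all honest datasets are promised to be identical.*

*Sketch of proof.* Honest workers share one random sign vector. The adversary makes the execution resemble one in which every worker draws its own. The output is then nearly independent of the honest mean. See Appendix A.3.

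### 3.2 Case II: Heterogeneous Datasets

**Proposition 3.2.** *In the setting of Theorem 3.1, $\varrho\ge\alpha\min\{1,G\}$. If the norm is $\ell_1^d$ and $n\ge128d$, then also $\varrho\ge l/(4m)$ for every positive integer*
$$l\le\min\{m,\ d,\ mG/2,\ \sqrt{t_-d}/2\}.$$

*Sketch of proof.* For the second bound, each worker holds $l$ random coordinates of a common sign vector. Subsampling amplifies the privacy of each sign, and the argument of Case I applies. See Appendix A.4.

### 3.3 Case III: One Round

An algorithm has *one round* if each worker gets one query and all queries are chosen before any reply. The queries may be random and correlated.

**Proposition 3.3.** *Consider the operator norm on $k\times k$ matrices, where $k\ge4$ is a power of two and $d=k^2$. Assume (3), $\alpha/\varepsilon\ge Ck\ln n$, and $m\ge k^3\alpha/\varepsilon$. For every one-round $(\varepsilon,\delta)$-DP estimator $\hat\mu$, there are identical honest datasets with mean $\mu$, and an attack, such that*
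$$\mathbb E\|\hat\mu-\mu\|=\Omega\Big(\frac{\alpha\sqrt k}{\varepsilon m\ln n}\Big).$$

*Sketch of proof.* We add a random rank-one matrix to a random base matrix. A private message cannot be sensitive to most rank-one directions at most base points, so the adversary can conceal the addition. See Appendix B.

## 4 Our Algorithm: Probe-and-Cut

### 4.1 Description of Probe-and-Cut

For a large absolute constant $C_1$, let $\eta=C_1\sqrt{d^3\ln^3(2m)/n}$. In this section we assume
$$\alpha\le1/4,\qquad\eta\le1/60,\qquad0<\delta<1.\tag{4}$$
We set
$$\beta=\alpha+\eta,\qquad\lambda=\max\Big\{1,\frac{\beta\sqrt{\ln(2/\delta)}}\varepsilon\Big\},\qquad t_+=\lceil\lambda^2\ln(4d)\rceil.$$
The noise level is $\sigma=100\lambda/\beta$, and the tolerance is $\tau=800\lambda$.

At a model $\theta$, worker $i$ forms $x_i=\frac m2\nabla\mathcal L_i(\theta)$. This vector lies in the ball $B$ of radius $m/2$, and it moves by at most $1$ when a record changes. Let $\bar x$ be its honest average. Let $N$ be a maximal $1$-separated subset of $B$, so that $|N|\le(m+1)^d$. Write $[x]$ for a nearest point of $N$ to $x$.

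**Definition 4.1.** Let $g=3\max\{1,mG\}$. Two points of $N$ form a *short edge* if their distance is at most $3$, and a *long edge* if it lies in $(3,g]$. A *probe* is a map $\Phi:N\to\mathbb R^{|N|}$ such that $\|\Phi(x)-\Phi(y)\|_2$ is at most $1$ on short edges and at most $\lambda$ on long edges.

Short edges control privacy, and long edges control heterogeneity. For every $z$, the real-valued function $\psi_z(x)=\|x-z\|/\max\{3,g/\lambda\}$ is a probe.

**Definition 4.2.** A nonempty set $V\subseteq N$ is *concentrated* if every probe maps more than $9/10$ of $V$ into some Euclidean ball of radius $\tau$.

The next lemma says that a set which no probe can spread apart is small in the original norm.

**Lemma 4.1.** *If $V$ is concentrated, there is $z\in B$ such that at least half of $V$ lies within distance*
$$r=C\big(\mathsf M(t_+)+mG\ln(4d)\big)$$
*of $z$.*

Let $K_1=\lceil10\ln|N|\rceil+1$, $K_2=\lceil3d\ln(2m)\rceil$, and $b=\lfloor n/(4K_1K_2)\rfloor$. The algorithm has three levels.

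**Query$(\Phi)$.**

1. The server draws $b$ workers uniformly among those never used, and sends them $\theta$ and $\Phi$.
2. Worker $i$ replies with $\Phi([x_i])+\mathcal N(0,\sigma^2I)$, rounded to a grid with Euclidean error at most $1$.
3. Let $\mathcal U$ be the set of unit vectors in the directions $\Phi(x)-\Phi(x')\neq0$, for $x,x'\in N$. A point $x\in N$ *survives* if, for each $v\in\mathcal U$, more than half of the replies $y$ satisfy $\langle v,y-\Phi(x)\rangle\le\tau/2$.

**Estimate$(\theta)$.** Start with $V=N$ and repeat the following. Return $0$ if $V$ becomes empty.

- If $V$ is not concentrated, query a probe that witnesses this, and keep in $V$ only the survivors.
- Otherwise, take $z$ from Lemma 4.1, query $\psi_z$, and keep only the survivors. If a remaining point is within distance $r$ of $z$, return $2z/m$.

**Main loop.** Start with $\Theta_1=\Theta$. For $j=1,\dots,K_2$:

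1. Let $\theta_j$ be the centroid of $\Theta_j$, and let $\hat g_j=\text{Estimate}(\theta_j)$.
2. Set $\Theta_{j+1}=\{\theta\in\Theta_j:\langle\hat g_j,\theta-\theta_j\rangle\le0\}$.

Output $\hat\theta=\sum_jp_j\theta_j$, where the probability vector $p$ minimizes $\max_{\theta\in\Theta}\sum_jp_j\langle\hat g_j,\theta_j-\theta\rangle$.

### 4.2 Privacy of Probe-and-Cut

**Theorem 4.1.** *Probe-and-Cut is $(\varepsilon,\delta)$-DP, however the other workers behave.*

*Proof.* A worker answers at most one query, chosen independently of its data. Changing a record moves $[x_i]$ by at most $3$, so $\Phi([x_i])$ has Euclidean sensitivity at most $1$. Since $\sigma>\sqrt{2\ln(1.25/\delta)}/\varepsilon$, the Gaussian mechanism is $(\varepsilon,\delta)$-DP (Dwork and Roth, 2014, Theorem A.1). Rounding is post-processing. ∎

### 4.3 Convergence of Probe-and-Cut

**Theorem 4.2.** *Assume (4) and Assumptions 2.1 and 2.2. In any norm, Probe-and-Cut is $(f,\varrho)$-robust with*
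$$\varrho=C\Big(\frac{\mathsf M(t_+)}m+G\ln(4d)\Big).$$
*Moreover, with probability at least $1-(2m)^{-2}$, all its estimates satisfy $\|\hat g_j-\nabla\mathcal L_{\mathcal H}(\theta_j)\|\le\varrho$.*

*Sketch of proof.* With high probability $[\bar x]$ survives every query, and the images of any two survivors are within $\tau$. Each query therefore either shrinks $V$ by a constant factor or locates $\bar x$ to within $O(r)$. The main loop is a cutting-plane method with inexact gradients. Appendix C proves the theorem and Lemma 4.1.

## 5 Tight Upper Bound

### 5.1 Comparing the Two Complexities

The following estimates use standard martingale arguments, given in Appendix D.

**Proposition 5.1.** *Let $t\ge1$ be an integer.*

1. *For $\ell_p^k$, and for Schatten-$p$ on $k\times k$ matrices, with $1\le p\le2$, both $\mathsf R(t)$ and $\mathsf M(t)$ are $\Theta(\min\{t^{1/p},k^{1/p-1/2}\sqrt t\})$.*
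2. *For the same spaces with $2\le p\le\infty$, $\ \mathsf M(t)\le C\sqrt{t\min\{p,\ln(8k)\}}$.*
3. *For every norm on $\mathbb R^d$ invariant under sign changes of coordinates, $\mathsf M(t)\le C\sqrt{\ln(2dt)}\,\mathsf R(t)$.*

### 5.2 Upper Bound

**Corollary 5.1.** *Let $t=(\alpha/\varepsilon)^2$. Assume (3) with $\delta>0$, and*
$$\alpha\le1/4,\qquad G\le1,\qquad C\ln n\le t\le m,\qquad n\ge Cd^3\ln^3(2m)/\alpha^2.$$
*Then (1) and (2) hold in every norm. Furthermore:*

1. *For sign-invariant norms and Schatten-$p$ norms, $\varrho^*=\widetilde\Theta(\mathsf R(t)/m)$ when $G=0$.*
2. *For the same norms, $\varrho^*=\widetilde\Theta(\mathsf R(t)/m+G)$ when $f=\Omega(n)$.*
3. *For $\ell_1^d$ with $d\ge4m^2$, $\ \varrho^*=\widetilde\Theta(t/m+G)$.*

*Proof.* The assumptions give $\eta\le\alpha/15$, $1\le t_-\le t\le t_+$, and $t_+/t_-=\widetilde O(1)$. By subadditivity, moving between these three arguments changes $\mathsf R$ and $\mathsf M$ by logarithmic factors. Theorems 3.1 and 4.2 then give (1) and (2), and together with Proposition 5.1 they give items 1 and 2.

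For item 3, we have $\mathsf R(t)=\lfloor t\rfloor$. If $mG\ge2$, apply Proposition 3.2 with $l=\lfloor mG/2\rfloor$. Otherwise $G=O(t/m)$. ∎

**Tightness.** In Euclidean space with $G=0$, Theorem 4.2 gives mean squared error $\widetilde O(\alpha^2/\varepsilon^2m^2)$ for mean estimation. So the factor $f/n$ in the coupled term of Allouah et al. (2023) can be squared in this regime, in line with the $m=1$ bound of Cheu et al. (2021). For the operator norm with $G=0$, Estimate has error $\widetilde O(\alpha/\varepsilon m)$. Proposition 3.3 therefore gives a gap of $\widetilde\Omega(\sqrt k)$ between one round and many, with all parameters polynomial in $k$.

## 6 Conclusions and Future Work

When workers are numerous, the joint cost of privacy and robustness is governed by the fluctuation of $(f/n\varepsilon)^2$ records. The norm determines its exponent, which ranges from one to two in $f/n\varepsilon$.

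Our results have three limits. Probe-and-Cut uses exponential time and message length. The condition $n=\widetilde\Omega(d^3/\alpha^2)$ is probably not optimal. Finally, we have not determined the exact rate for norms in which $\mathsf R$ and $\mathsf M$ differ, nor the dependence on $G$ in a general norm when $f/n$ is small.

## Organization of the Appendix

Appendix A proves the lower bounds for interactive algorithms, and Appendix B the bound for one round. Appendix C analyzes Probe-and-Cut. Appendix D proves Proposition 5.1.

## A Lower Bounds

For laws on a countable set, write $\mathsf H_u(P\|Q)=\sum_y(P(y)-e^uQ(y))_+$.

### A.1 The Attack

Let $\kappa$ and $\nu$ be laws on datasets. Let $\mathbb Q_\nu$ be the law of the whole execution, including its output, when all workers follow the algorithm on independent datasets drawn from $\nu$. Let $P^i_\kappa$ be the law of $Z_i$ in the same experiment, except that worker $i$ draws its dataset from $\kappa$.

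**Lemma A.1.** *Let the honest datasets be drawn independently from $\kappa$. There is a randomized choice of $\mathcal H$, independent of the datasets, and an attack, such that the law of the execution is within total variation distance*
$$\frac1{64}+\sum_{i=1}^n\mathsf H_a(P^i_\kappa\|P^i_\nu)$$
*of $\mathbb Q_\nu$.*

*Proof.* Describe a worker's strategy by its *flow* $p$. For a partial transcript $z$, $p(z)$ is the probability that the worker gives the replies in $z$ to the queries in $z$. Then $p(\emptyset)=1$, and $\sum_yp(z,\xi,y)=p(z)$ for each next query $\xi$. Conversely, every nonnegative function with these two properties defines a strategy. By independence, an execution $\omega$ has probability $S(\omega)\prod_ip_i(z_i)$, where $S$ depends only on the server's strategy.

Let $p_i$ and $q_i$ be the honest flows of worker $i$ with a dataset from $\kappa$ and from $\nu$, respectively. Put $v_i=q_i-(1-a)p_i$. We construct a function $w_i$ with $0\le w_i\le(v_i)_+$, starting from $w_i(\emptyset)=a$. Given $w_i(z)$, we have
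$$w_i(z)\le v_i(z)_+\le\sum_yv_i(z,\xi,y)_+ .$$
So we may split $w_i(z)$ among the replies $y$ in proportion to $v_i(z,\xi,y)_+$, and the bound is preserved. Then $w_i/a$ is a flow.

Mark each worker independently with probability $a$, and let marked workers play $w_i/a$. Worker $i$ now has flow $\tilde q_i=(1-a)p_i+w_i$, which satisfies
$$\tilde q_i-q_i=w_i-v_i\le((1-a)p_i-q_i)_+ .$$
The total variation distance to $\mathbb Q_\nu$ is
$$\sum_\omega S\Big(\prod_iq_i-\prod_i\tilde q_i\Big)_+\le\sum_i\sum_\omega S\,(q_i-\tilde q_i)_+\prod_{j\ne i}q_j=\sum_i\sum_\omega S\,(\tilde q_i-q_i)_+\prod_{j\ne i}q_j .$$
The equality holds because $Sq_i\prod_{j\ne i}q_j$ and $S\tilde q_i\prod_{j\ne i}q_j$ are both probability laws. Since $p_i$ and $q_i$ depend only on $z_i$, the $i$-th term is at most
$$\sum_z\big((1-a)P^i_\kappa(z)-P^i_\nu(z)\big)_+\le\mathsf H_a(P^i_\kappa\|P^i_\nu).$$

By Markov's inequality, more than $f$ workers are marked with probability at most $1/64$. In that case, unmark them all. Finally, complete the marked set to $f$ adversarial workers by adding workers who behave honestly. ∎

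### A.2 Privacy under Product Laws

The next lemma is a max-information bound of the kind proved by Rogers et al. (2016).

**Lemma A.2.** *Let $(P_s)$ be laws indexed by strings of $t\geq1$ bits, which are $(\varepsilon',\delta')$-close whenever the strings differ in one bit. Let $s$ have independent bits, and let $0<u\le1$. If*
$$t\varepsilon'^2\le\frac{u^2}{8\ln(128n)}\qquad\text{and}\qquad\frac{t\delta'}{\varepsilon'}\le\frac1{512n},$$
*then $\mathbb E\,\mathsf H_u(P_s\|\mathbb EP_s)\le1/(64n)$.*

*Proof.* Draw $Y\sim P_s$, and let $P^{(j)}$ be the law of $Y$ given $s_{\le j}$. Given $s_{<j}$, the two possible values $Q_0,Q_1$ of $P^{(j)}$ are $(\varepsilon',\delta')$-close. Call step $j$ *bad* if $|\ln(Q_0(Y)/Q_1(Y))|>2\varepsilon'$.

For $E=\{Q_0>e^{2\varepsilon'}Q_1\}$, closeness gives $Q_0(E)\le e^{-\varepsilon'}Q_0(E)+\delta'$. Hence $Q_1(E)\le Q_0(E)\le2\delta'/\varepsilon'$. By symmetry and a union bound, some step is bad with probability at most $4t\delta'/\varepsilon'\le1/(128n)$.

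Let $\zeta_j=\ln(P^{(j)}(Y)/P^{(j-1)}(Y))$ if step $j$ is not bad, and $\zeta_j=0$ otherwise. Condition on $(Y,s_{<j})$, which determines whether the step is bad. Then $\zeta_j$ lies in an interval of length $2\varepsilon'$, and Bayes' rule gives $\mathbb Ee^{-\zeta_j}=1$. By Hoeffding's lemma, its conditional mean is at most $\varepsilon'^2/2$. The Azuma–Hoeffding inequality now gives
$$\sum_j\zeta_j\le t\varepsilon'^2/2+\varepsilon'\sqrt{2t\ln(128n)}\le u,$$
except with probability $1/(128n)$.

If no step is bad, the sum equals $\ln(P_s(Y)/P^{(0)}(Y))$. Therefore
$$\mathbb E\,\mathsf H_u(P_s\|P^{(0)})\le\Pr[P_s(Y)>e^uP^{(0)}(Y)]\le1/(64n).\qquad∎$$

### A.3 Proof of Proposition 3.1

Let $t=\lfloor\min\{m,t_-\}\rfloor$, which we may assume is positive. Fix $x_1,\dots,x_t$ in the unit ball. For $s\in\{\pm1\}^t$, let $\kappa_s$ be the point mass at the dataset $\{s_1x_1,\dots,s_tx_t,0,\dots,0\}$, and let $\mu_s$ be its mean. Take $s$ uniform and $\nu=\mathbb E\kappa_s$.

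For each $i$, privacy and (3) show that the laws $P^i_{\kappa_s}$ satisfy the hypotheses of Lemma A.2, with $(\varepsilon',\delta',u)=(\varepsilon,\delta,a)$. By Lemma A.1, for each $s$ there is an attack whose execution is at some distance $\Delta_s\le1$ from $\mathbb Q_\nu$, with $\mathbb E\Delta_s\le1/32$.

The excess loss is $\langle\hat\theta,\mu_s\rangle+\|\mu_s\|$, which lies in $[0,2\|\mu_s\|]$. The law $\mathbb Q_\nu$ does not depend on $s$, and $\mathbb E\mu_s=0$. Thus
$$\varrho\ge\mathbb E\|\mu_s\|-2\,\mathbb E[\|\mu_s\|\Delta_s]\ge\mathbb E\|\mu_s\|-2\sqrt{\mathbb E\|\mu_s\|^2/32}\ge\tfrac12\mathbb E\|\mu_s\|.\tag{5}$$
The last step is the Khinchin–Kahane inequality $\mathbb E\|\mu_s\|^2\le2(\mathbb E\|\mu_s\|)^2$ (Latała and Oleszkiewicz, 1994). Take the supremum over the $x_j$. ∎

### A.4 Proof of Proposition 3.2

The first bound follows Karimireddy et al. (2022). Fix $x$ with $\|x\|=\min\{1,G\}$. Let $f$ workers hold $m$ copies of $x$, another $f$ hold $m$ copies of $-x$, and the rest hold zeros. All follow the algorithm. Either of the first two groups may be the adversarial one, and Assumption 2.2 holds in both cases. For any output, the two excess losses sum to $2f\|x\|/(n-f)$.

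For the second bound, let $s\in\{\pm1\}^d$ be uniform and $\gamma=l/d$. A dataset from $\kappa_s$ consists of the records $s_je_j$, for $j$ in a uniform $l$-subset $J$ of $[d]$, padded with zeros. Every such dataset has a mean of norm $l/m\le G/2$, so Assumption 2.2 holds. Let $\nu=\mathbb E\kappa_s$.

Fix a worker. Flipping $s_j$ changes the law of its transcript from $P=(1-\gamma)Q_0+\gamma Q_1$ to $P'=(1-\gamma)Q_0+\gamma Q_1'$, where $Q_0$ is the law given $j\notin J$. If $l=d$, take $Q_0=Q_1'$. The law $Q_1$ is $(\varepsilon,\delta)$-close to $Q_1'$. It is also close to $Q_0$, as one sees by exchanging $j$ for a random index outside $J$. For any event $E$, it follows that
$$P(E)-P'(E)\le\gamma\big[(e^\varepsilon-1)\min\{Q_0(E),Q_1'(E)\}+\delta\big]\le2\gamma\varepsilon P'(E)+\gamma\delta.$$
So $P$ and $P'$ are $(2\gamma\varepsilon,\gamma\delta)$-close. Since $d(2\gamma\varepsilon)^2\le t_-\varepsilon^2$ and (3) holds, Lemma A.2 applies with $d$ bits and $u=a$.

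The computation in (5) gives expected excess at least $l/(2m)$ for the linear loss with vector $\mu_s=\gamma s/m$. The actual honest mean $\mu_{\mathcal H}$ satisfies
$$\mathbb E\|\mu_{\mathcal H}-\mu_s\|_1\le\frac dm\sqrt{\frac\gamma{n-f}}\le\frac l{8m}.$$
The two excess losses differ by at most $2\|\mu_{\mathcal H}-\mu_s\|_1$. Hence $\varrho\ge l/(4m)$. ∎

## B Proof of Proposition 3.3

The smoothing below is inspired by proofs of metric cotype (Mendel and Naor, 2008).

**The instance.** Let $W_1,\dots,W_d$ be the $k\times k$ tensor products of the four matrices $I_2$, $\mathrm{diag}(1,-1)$, the coordinate swap, and the product of the last two. Each $W_j$ is orthogonal, and the matrices $W_j/\sqrt k$ form an orthonormal basis for the Frobenius inner product.

Draw $u,v\in\{\pm1\}^k$ uniformly, and let $c_j=u^\top W_jv/\sqrt k$. Then $\|c\|_2=k$ and $\|c\|_1\le d$. For fixed $A\in\mathbb R^d$, the quantity $\langle A,c\rangle$ is a polynomial of degree two in the signs, with second moment $\|A\|_2^2$. Hypercontractivity (O'Donnell, 2014, Theorem 9.21) gives
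$$(\mathbb E|\langle A,c\rangle|^q)^{1/q}\le q\|A\|_2\qquad(q\ge2).\tag{6}$$

Set $q=\lceil\ln(512n)\rceil$ and $b=\lfloor a/(4eq\varepsilon k)\rfloor$, so that $b\ge1$ by assumption. For $h\in\{0,\dots,16d\}^d$, let $\mathcal D_h$ contain $bh_j$ copies of $W_j$ for each $j$, padded with zeros. This is possible because $16bd^2\le m$.

Fix a worker, and let $P_h$ be the law of its transcript on $\mathcal D_h$. Since there is one round, $P_h$ does not depend on the other workers. By group privacy, changing one $h_j$ by $1$ gives $(\varepsilon_1,\delta_1)$-close laws, where $\varepsilon_1=b\varepsilon$ and $\delta_1=eb\delta$.

For $x\in[0,16d]^d$, let $H(x)$ round the coordinates to adjacent integers, independently and without bias. Put $P_x=\mathbb EP_{H(x)}$. Lemma A.2 gives, for every $x$,
$$\mathbb E\,\mathsf H_{a/2}(P_{H(x)}\|P_x)\le\frac1{64n}.\tag{7}$$

**A rank-one shift is hard to see.** Suppose $x$ has no integer coordinate. Then $\partial_jP_x$ is the difference of two $(\varepsilon_1,\delta_1)$-close laws, and $P_x$ is a mixture of these two laws. Hence
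$$\partial_jP_x(y)=A_j(y)+B_j(y),\qquad|A_j(y)|\le2\varepsilon_1P_x(y),\qquad\sum_y|B_j(y)|\le2\delta_1.$$
With $L=aP_x(y)/2$, we have $q\|A(y)\|_2\le L/e$. For $L>0$, (6) gives
$$\mathbb E(|\langle A(y),c\rangle|-L)_+\le L^{1-q}\,\mathbb E|\langle A(y),c\rangle|^q\le Le^{-q}.$$
If $L=0$, then $A(y)=0$. Define
$$\phi(x,c)=\sum_y\Big(\langle\nabla P_x(y),c\rangle-\frac a2P_x(y)\Big)_+ .$$
Summing over $y$ gives $\mathbb E_c\,\phi(x,c)\le e^{-q}+2d\delta_1\le1/(256n)$.

Now draw $x$ uniformly from the box, independently of $c$. Let $\mathcal E$ be the event that $x+c$ is also in the box. Its complement has probability at most $1/16$, since $\|c\|_1\le d$. On $\mathcal E$, integrating the derivative of $s\mapsto e^{-as/2}P_{x+sc}(y)$ gives, almost surely,
$$\mathsf H_{a/2}(P_{x+c}\|P_x)\le2\int_0^1\phi(x+sc,c)\,ds.$$
For fixed $c$ and $s$, the law of $x+sc$ restricted to $\mathcal E$ is dominated by the uniform law on the box. Thus $\mathbb E[\mathbf 1_{\mathcal E}\,\mathsf H_{a/2}(P_{x+c}\|P_x)]\le1/(128n)$.

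Let $h=H(x+c)$. For any laws, $\mathsf H_a(P\|P'')\le\mathsf H_{a/2}(P\|P')+e^{a/2}\mathsf H_{a/2}(P'\|P'')$. Together with (7), this yields
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathsf H_a(P_h\|P_x)]\le\frac1{32n}.\tag{8}$$

**Conclusion.** On $\mathcal E$, give every honest worker $\mathcal D_h$, and apply Lemma A.1 with $\nu$ the law of $\mathcal D_{H(x)}$. By (8), the distance $\Delta$ between the attacked execution and $\mathbb Q_\nu$ satisfies $\mathbb E[\mathbf 1_{\mathcal E}\Delta]\le3/64$. For a matrix $Y$, define
$$\chi(Y)=\frac1k\,u^\top\Big(\frac mbY-\sum_jx_jW_j\Big)v.$$
Then $\chi(\mu)-\chi(\hat\mu)\le(m/b)\|\mu-\hat\mu\|$.

Given $x,u,v$, the variable $\chi(\mu)=\langle h-x,c\rangle/\sqrt k$ has mean $k^{3/2}$ and variance at most $k/4$. By Chebyshev's inequality, it is below $k^{3/2}/2$ with probability at most $1/16$.

The law $\mathbb Q_\nu$ depends only on $x$. Under it, $\chi(\hat\mu)\le0$ with probability at least $1/2$, by the symmetry $u\mapsto-u$. So under the attack, $\mathcal E$ holds and $\|\mu-\hat\mu\|\ge bk^{3/2}/(2m)$ with probability at least
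$$\tfrac12-\tfrac1{16}-\tfrac3{64}-\tfrac1{16}>\tfrac14.$$
Some fixed instance thus has expected error at least $bk^{3/2}/(8m)=\Omega(\alpha\sqrt k/(\varepsilon m\ln n))$. ∎

## C Upper Bound

### C.1 Accuracy of a Query

**Lemma C.1.** *Any two survivors of Query$(\Phi)$ have images within distance $\tau$. If at most $n/4$ workers have been used before the query, then, given the past, $[\bar x]$ survives except with probability $2|N|^2e^{-b\eta^2/8}$.*

*Proof.* Let $x,x'$ be survivors with distinct images, and let $v$ be the direction of $\Phi(x')-\Phi(x)$. Two strict majorities intersect. So some reply $y$ satisfies both $\langle v,y-\Phi(x)\rangle\le\tau/2$ and $\langle-v,y-\Phi(x')\rangle\le\tau/2$. Adding these proves the first claim.

For honest $i$, let $s_i=\|\Phi([x_i])-\Phi([\bar x])\|_2$. Divide the segment from $x_i$ to $\bar x$ into pieces of length at most $g-2$, and round the endpoints to $N$. This shows that
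$$s_i\le\lambda\big\lceil\|x_i-\bar x\|/(g-2)\big\rceil.$$
We have $g-2\ge\max\{1,mG\}$, and the honest average of $\|x_i-\bar x\|$ is at most $mG/2$. Hence $\sum_{i\in\mathcal H}s_i\le3\lambda n/2$.

Fix $v\in\mathcal U$. Call a sampled worker *good* if it is honest and its reply $y$, before rounding, satisfies $\langle v,y-\Phi([\bar x])\rangle\le15\beta\sigma/4$. The standard normal distribution function is $\frac12$-Lipschitz, and it is at least $\frac12+\frac u3$ at each $u\in[0,1]$. Since $15\beta/4\le1$, an honest worker $i$ is good with probability at least $\frac12+\frac{5\beta}4-\frac{s_i}{2\sigma}$.

At least $3n/4$ workers are unused, and at most a $4\alpha/3\le1/3$ fraction of them is adversarial. The average probability of being good among unused workers is therefore at least
$$\Big(1-\frac{4\alpha}3\Big)\Big(\frac12+\frac{5\beta}4\Big)-\frac\lambda\sigma\ \ge\ \frac12-\frac{2\alpha}3+\frac{5\beta}6-\frac\beta{100}\ >\ \frac12+\frac\eta2 .$$
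Apply Hoeffding's inequality twice with deviation $\eta/4$, first to the sampling without replacement and then to the noise. More than half of the batch is good, except with probability $2e^{-b\eta^2/8}$. Finally, $15\beta\sigma/4+1\le\tau/2$, which accounts for rounding. A union bound over $\mathcal U$ completes the proof. ∎

### C.2 Proof of Lemma 4.1

Give short edges length $l_e=1$ and long edges length $l_e=\lambda$. The graph on $N$ is connected, by rounding points along segments. Probes are exactly the $1$-Lipschitz maps for its path metric.

**Step 1: from concentration to variance.** Let $\pi_0$ be uniform on $V$. For $A\subseteq V$, let $A^+$ be the set of points of $V$ within path distance $2\tau$ of $A$. The path distance to a nonempty $A$ is a probe. Hence $\pi_0(A)\ge1/10$ implies $\pi_0(A^+)>9/10$.

Call $A$ *thin* if $\pi_0(A)\le1/5$ and $\pi_0(A^+)\le2\pi_0(A)$. The empty set is thin, and every thin set has mass below $1/10$. Take a maximal thin set $A$, and let $S=V\setminus A$. If $E\subseteq S$ is nonempty and $\pi_0(E)<1/10$, then $A\cup E$ is not thin. Therefore
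$$\pi_0(E^+\cap S)\ge\pi_0(E^+\setminus A^+)>2\pi_0(E).$$

Let $\Phi$ be a probe, and let $o$ be the center of its ball in Definition 4.2. Put $E_j=\{x\in S:\|\Phi(x)-o\|_2>(2j+1)\tau\}$. Then $\pi_0(E_0)<1/10$ and $E_{j+1}^+\cap S\subseteq E_j$, so $\pi_0(E_j)\le2^{-j}/10$. Every probe thus has variance at most $C\tau^2$ under the uniform law on $S$, where $\operatorname{Var}\Phi=\mathbb E\|\Phi-\mathbb E\Phi\|_2^2$.

Mix this law with a sufficiently small multiple of the uniform law on $N$. Since the graph has finite diameter, we obtain a law $\pi$ of full support with
$$\pi\ge\tfrac12\mathrm{Unif}(S),\qquad\operatorname{Var}_\pi\Phi\le W:=C\lambda^2\quad\text{for all probes }\Phi.\tag{9}$$
Let $z=\mathbb E_\pi x\in B$. It suffices to prove $\mathbb E_\pi\|x-z\|\le r/10$. By Markov's inequality, at least $4/5$ of $S$, and hence half of $V$, is then within $r$ of $z$.

**Step 2: from variance to a Markov chain.** We use the duality of Sun et al. (2006). The variance and the squared edge lengths of a map are linear in its Gram matrix. The constant map satisfies all edge constraints strictly. Lagrange duality therefore gives weights $w_e\ge0$ such that every map $\Phi$, whether or not it is a probe, satisfies
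$$\operatorname{Var}_\pi\Phi+\sum_{e=\{x,y\}}w_e\big(l_e^2-\|\Phi(x)-\Phi(y)\|_2^2\big)\le W.$$
Take first $\Phi=0$, and then arbitrarily large multiples of a real function $\varphi$. This gives
$$\sum_ew_el_e^2\le W,\qquad\operatorname{Var}_\pi\varphi\le\sum_{e=\{x,y\}}w_e(\varphi(x)-\varphi(y))^2.\tag{10}$$

Set $P(x,y)=hw_{\{x,y\}}/\pi(x)$ on edges, and put the remaining mass on $P(x,x)$. Choose $0<h\le1/2$ small enough that $P(x,x)\ge1/2$ for all $x$. This chain is reversible for $\pi$. By (10), its eigenvalues on mean-zero functions lie in $[0,1-h]$.

Let $X_0,\dots,X_T$ be the stationary chain, with $T=\lceil\ln(2\sqrt d)/h\rceil$. Note that $hT\le\ln(4d)$. Edge $e$ is crossed $2hTw_e$ times in expectation. By (10),
$$\mathbb E[\#\text{short moves}]\le Ct_+,\qquad\mathbb E[\#\text{long moves}]\le C\ln(4d).\tag{11}$$

**Step 3: the spread is bounded by the displacement.** Let $Y(x)=x-z$. By John's theorem, some Euclidean norm satisfies $|y|\le\|y\|\le\sqrt d\,|y|$ for all $y$. Applying the spectral bound in that norm gives
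$$\mathbb E_\pi\|P^TY\|\le\sqrt d\,e^{-hT}(\mathbb E_\pi\|Y\|^2)^{1/2}\le\tfrac12(\mathbb E_\pi\|Y\|^2)^{1/2}.$$
Applying (9) to the probe $\psi_z$ gives $(\mathbb E_\pi\|Y\|^2)^{1/2}\le\mathbb E_\pi\|Y\|+C(\lambda+g)$. Moreover, $Y(X_0)=P^TY(X_0)-\mathbb E[X_T-X_0\mid X_0]$. Together, these yield
$$\mathbb E_\pi\|Y\|\le2\,\mathbb E\|X_T-X_0\|+C(\lambda+g).\tag{12}$$

**Step 4: bounding the displacement.** Long edges exist only if $g=3mG$. By (11), they contribute at most $CmG\ln(4d)$ to $\mathbb E\|X_T-X_0\|$.

For short moves we use the forward-backward martingale decomposition, as in Naor et al. (2006). Let $A(x,y)=(y-x)\mathbf 1\{\|x-y\|\le3\}$ and $u(x)=\sum_yP(x,y)A(x,y)$. Define
$$D_j=A(X_{j-1},X_j)-u(X_{j-1}),\qquad D_j'=A(X_j,X_{j-1})-u(X_j).$$
Since $A$ is antisymmetric,
$$2\sum_jA(X_{j-1},X_j)=\sum_jD_j-\sum_jD_j'+u(X_0)-u(X_T).$$
The two sums on the right have the same law, by reversibility. So short moves contribute at most $\mathbb E\|\sum_jD_j\|+3$.

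The $D_j$ are martingale differences of norm at most $6$, and $\mathbb E\sum_j\|D_j\|\le Ct_+$ by (11). Group consecutive terms, closing a group when the sum of its norms reaches $1$, or at time $T$. By optional sampling, the group sums are martingale differences of norm at most $7$. There are at most $1+\sum_j\|D_j\|$ groups.

Split the groups into consecutive blocks of $t_+$, padding with zeros. Whether a block is nonempty is known when it starts. Given the past, its sum has expected norm at most $7\mathsf M(t_+)$. The expected number of nonempty blocks is at most $C$. Hence $\mathbb E\|\sum_jD_j\|\le C\mathsf M(t_+)$.

Substitute these bounds in (12), and use $\lambda+g\le C(\mathsf M(t_+)+mG)$. This gives $\mathbb E_\pi\|x-z\|\le r/10$ when the constant in $r$ is large enough. ∎

### C.3 Proof of Theorem 4.2

**Number of queries.** Consider an iteration of Estimate that does not return. If $V$ is not concentrated, the survivors' images lie in a ball of radius $\tau$, so at most $9/10$ of $V$ remains. Otherwise, at least half of $V$ is removed. Estimate thus makes at most $K_1$ queries, and at most $n/4$ workers are ever used.

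We have $K_1K_2=O(d^2\ln^2(2m))$ and $\ln|N|\le d\ln(2m)$. For $C_1$ large enough, Lemma C.1 shows that the point $[\bar x]$ survives in every query of the execution, except with probability $(2m)^{-2}$.

**Gradient error.** On this event $V$ is never empty. When Estimate returns $2z/m$, both $[\bar x]$ and a point within $r$ of $z$ have survived the probe $\psi_z$. Therefore
$$\|\bar x-z\|\le1+r+\tau\max\{3,g/\lambda\}\le Cr.$$
So every $\hat g_j$ has error at most $Cr/m$. Also $\|\hat g_j\|\le1$, since $z\in B$.

**Optimization error.** We use an accuracy certificate in the sense of Nemirovski et al. (2010). We claim that every $\theta\in\Theta$ has an index $j$ with $\langle\hat g_j,\theta_j-\theta\rangle\le2/m$. This is clear if some $\hat g_j$ is zero.

Otherwise, each cut through the centroid keeps at most a $1-1/e$ fraction of the volume, by Grünbaum's theorem. The final body then has volume below $m^{-d}\operatorname{vol}(\Theta)$. So some point $\theta'$ of $\theta+(\Theta-\theta)/m\subseteq\Theta$ is removed at some step $j$. For this step,
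$$\langle\hat g_j,\theta_j-\theta\rangle\le\langle\hat g_j,\theta'-\theta\rangle\le2/m,$$
which proves the claim.

By the minimax theorem, the chosen $p$ satisfies $\sum_jp_j\langle\hat g_j,\theta_j-\theta\rangle\le2/m$ for all $\theta\in\Theta$. By convexity,
$$\mathcal L_{\mathcal H}(\hat\theta)-\mathcal L_{\mathcal H}(\theta)\le\sum_jp_j\langle\nabla\mathcal L_{\mathcal H}(\theta_j),\theta_j-\theta\rangle\le\frac{2+Cr}m.$$
The excess loss never exceeds $2$, so the failure event adds at most $1/m$ to its expectation. ∎

## D Proof of Proposition 5.1

Let $(D_j)$ be martingale differences in the unit ball. Given the whole sequence, draw independent $D_j'$, each from the conditional law of $D_j$ given its past. The differences $\tilde D_j=D_j-D_j'$ are conditionally symmetric and have norm at most $2$. By Jensen's inequality, it suffices to bound $\mathbb E\|S\|$ for $S=\sum_{j\le t}\tilde D_j$.

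The $\ell_p$ and Schatten-$p$ norms satisfy the following inequalities (see Ball et al., 1994):
$$\|x+y\|^p+\|x-y\|^p\le2\|x\|^p+2\|y\|^p\qquad(1\le p\le2),$$
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2(p-1)\|y\|^2\qquad(2\le p<\infty).$$

**Item 1.** Iterating the first inequality gives $\mathbb E\|S\|\le2t^{1/p}$. Comparing with the Euclidean norm gives $\mathbb E\|S\|\le2k^{1/p-1/2}\sqrt t$. For the lower bound, let $l=\min\{t,k\}$. Take $l$ coordinate vectors, or diagonal matrix units, each repeated $\lfloor t/l\rfloor$ times. Khinchin's and Jensen's inequalities give $\mathsf R(t)\ge l^{1/p}\sqrt{t/(4l)}$.

**Item 2.** Iterating the second inequality gives $\mathbb E\|S\|\le2\sqrt{pt}$. For $p>\ln(8k)$, the norm is within a factor $e$ of the norm with exponent $\ln(8k)$.

**Item 3.** Rescale the coordinates so that $\|e_i\|=1$. Then $\|y\|_\infty\le\|y\|\le\|y\|_1$, and the norm is monotone in the absolute values of the coordinates. Let $V_i=\sum_j\tilde D_{j,i}^2\le4t$.

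Conditional symmetry gives $\mathbb E\exp(\gamma S_i-\gamma^2V_i/2)\le1$ for every real $\gamma$. As in de la Peña et al. (2004), we average over $\gamma\sim\mathcal N(0,d^2)$ and obtain
$$\mathbb E\exp\Big(\frac{S_i^2}{2(V_i+d^{-2})}\Big)\le\sqrt{1+4d^2t}.$$
Except with probability $1/t$, all coordinates then satisfy $|S_i|\le C\sqrt{\ln(2dt)}\,(\sqrt{V_i}+1/d)$. For each realization, Khinchin's and Jensen's inequalities give
$$\big\|(\sqrt{V_i})_{i\le d}\big\|\le\sqrt2\ \mathbb E_s\Big\|\sum_js_j\tilde D_j\Big\|\le2\sqrt2\,\mathsf R(t).$$
Since $\|S\|\le2t$ always holds, the exceptional event contributes at most $2$. Hence $\mathbb E\|S\|\le C\sqrt{\ln(2dt)}\,\mathsf R(t)$. ∎
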